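# Optimal Compression of Periodically Activated Coordinate Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with periodic activations are widely used to store signals, so it is natural to ask how well a given network, the teacher, can be reproduced by a smaller one, the student. Existing analyses of the optimal student treat one hidden layer, and identifiability theorems for deep networks treat only exact equality. We study generic cosine teachers of any depth and connectivity, and students with any layer widths and unrestricted weights. At every frequency, the student can approximate the teacher arbitrarily well if and only if the teacher's relevant neurons can be placed in the student's layers, each after its parents. As the frequency grows, the optimal error converges to an explicit number, and every optimal student approaches a pruned copy of the teacher. As applications, we determine when one architecture is as expressive as another, and show that removing a single neuron can destroy all correlation with the teacher, however the student is retrained.

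## 1. Introduction

Coordinate networks represent an image, a shape or a sound as a function of position. Periodic activations work particularly well for this purpose (Sitzmann et al., 2020), and the resulting networks are used as compressed formats (Dupont et al., 2021). Whether such a network can be made smaller is an instance of a basic problem: *given a teacher and a student architecture, find the best student and its error.* Şimşek et al. (2023) ask whether a small student should copy the teacher's neurons or average them, and study this for one hidden layer. We know of no published solution for deep nonlinear teachers.

We consider a teacher with neurons $1,\dots,n$, in which neuron $a$ has a set of parents $\mathrm{pa}(a)\subseteq\{1,\dots,a-1\}$. For $x\in\mathbb R^d$ and a frequency parameter $s>0$, it computes

$$
\theta_a=s\Big(\langle w_a,x\rangle+\sum_{b\in \mathrm{pa}(a)}W_{ab}h_b+\tau_a\Big),\qquad h_a=\cos\theta_a,\qquad f_s=\sum_{a=1}^n c_ah_a . \tag{1}
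$$

We call $\theta_a$ the *phase* of neuron $a$. The biases $\tau_a$ are arbitrary, so sine networks are included.

Our model follows Saratchandran, Chng and Lucey (2024). In their study of the neural tangent kernel, near-orthogonality of cosine features gives a full-rank matrix, and full rank gives memorization. Our argument has a similar shape, with neurons in place of data points, and uses rank to prove impossibility. At high frequency the teacher's neurons are nearly orthogonal. Each is also nearly orthogonal to everything the student computes, unless its phase lies, up to a function of bounded oscillation, in the rational span of the student's phases. One student neuron raises the dimension of that span by at most one.

The difficulty is that the student's weights are unbounded. It can use frequencies far above the teacher's, and it can amplify tiny differences between its neurons. Our contributions are as follows.

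1. At every frequency, we characterize the student architectures that approximate a generic teacher arbitrarily well. The characterization survives giving the student any fixed number of extra ReLU and product units.
2. At high frequency, we find the optimal error for every student architecture, and we identify the optimal students. They copy neurons and do not average.
3. We deduce the exact trade-off between depth and width for cosine networks with skip connections.

## 2. Notation and Assumptions

**Notation.** We write $[n]=\{1,\dots,n\}$, and $e_a$ for the standard basis of $\mathbb Q^n$. For $q\in\mathbb Q^n$ we put $q\cdot\theta=\sum_a q_a\theta_a$. We assume $c\ne0$.

**Students.** Fix widths $\mathbf m=(m_1,\dots,m_K)$ and an integer $D\ge1$. A student in $\mathcal F_D(\mathbf m)$ has $m_k$ neurons in layer $k$. Each neuron has a phase and outputs both its cosine and its sine. The phase is a real polynomial of degree at most $D$ in $x$ and the outputs of all earlier layers. The student's output is such a polynomial in $x$ and the outputs of all layers. Coefficients are unrestricted. Thus $\mathcal F_1(\mathbf m)$ already contains the usual sine and cosine networks, with or without skip connections.

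The *gated* class $\mathcal G_D(\mathbf m)$ is larger. Each polynomial may be replaced by a measurable function that agrees at every point with one of $D$ chosen polynomials of degree at most $D$. For large $D$, this allows ReLU subnetworks of any prescribed size between the layers.

**Teacher weights.** We make two assumptions.

- **A1.** For each neuron $b$, the weights $W_{ab}$ on the edges leaving $b$ are linearly independent over $\mathbb Q$.
- **A2.** The first coordinates of the vectors $w_a$, over the parentless neurons $a$, are linearly independent over $\mathbb Q$.

Both hold almost surely for Gaussian weights, and for any other distribution with a density.

**Data distribution.**

- **A3.** The input distribution $\mu$ has a density on $[0,1]^d$.

In the main text, $\|\cdot\|$ denotes the norm of $L^2(\mu)$.

**Pruned teachers.** A set $S\subseteq[n]$ *fits* $\mathbf m$ if there is a map $t:S\to[K]$ such that $|t^{-1}(k)|\le m_k$ for all $k$, and

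$$
a\in S,\ b\in\mathrm{pa}(a)\quad\Longrightarrow\quad b\in S,\ t(b)<t(a).
$$

In that case $f_s^S=\sum_{a\in S}c_ah_a$ belongs to $\mathcal F_1(\mathbf m)$: place neuron $a$ in layer $t(a)$. Define

$$
\Lambda(S)=\frac12\sum_{a\notin S}c_a^2,\qquad \Delta=\min\{\Lambda(S):S\text{ fits }\mathbf m\}.
$$

Fix a minimizer $S^*$. Let $\eta\in[0,\infty]$ be the infimum of $\Lambda(S)-\Delta$ over fitting sets $S$ that differ from $S^*$ on the support of $c$. Put $\kappa=\min\{1/4,\ \eta/\|c\|_2^2\}$. If the nonzero output weights have a joint density, then $\kappa>0$ almost surely.

## 3. Main Result

The number $\Delta$ describes the simplest compression method, which deletes neurons and moves the rest between layers. The theorem shows that this method decides exactly when lossless compression is possible, and that it is optimal for lossy compression at high frequency. Neither answer depends on $D$ or on $\mu$.

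**Theorem 3.1.** *Assume A1–A3, and fix $\mathbf m$ and $D$.*

*(i) For every $s>0$, the teacher $f_s$ lies in the $L^2(\mu)$-closure of $\mathcal G_D(\mathbf m)$ if and only if $\Delta=0$. In that case $f_s\in\mathcal F_1(\mathbf m)$.*

*(ii) We have*

$$
\lim_{s\to\infty}\ \inf_{g\in\mathcal F_D(\mathbf m)}\|f_s-g\|^2=\lim_{s\to\infty}\|f_s-f_s^{S^*}\|^2=\Delta .
$$

*More precisely, as $s\to\infty$, uniformly over $g\in\mathcal F_D(\mathbf m)$,*

$$
\|f_s-g\|^2\ \ge\ \Delta+\kappa\,\|g-f_s^{S^*}\|^2-o(1). \tag{2}
$$

## 4. Proof of Theorem 3.1

Both parts reduce to the following rank count.

**Lemma 4.1.** *Let $\{0\}=U_0\subseteq\dots\subseteq U_K$ be subspaces of $\mathbb Q^n$ with $\dim U_k-\dim U_{k-1}\le m_k$. Suppose that*

$$
q\in U_k,\quad q_a\ne0,\quad b\in\mathrm{pa}(a)\quad\Longrightarrow\quad e_b\in U_{k-1}. \tag{3}
$$

*Then $A=\{a:e_a\in U_K\}$ fits $\mathbf m$.*

*Proof.* Let $S_k=\{\max\operatorname{supp}q:0\ne q\in U_k\}$. These sets are nested, and $|S_k|=\dim U_k$ by Gaussian elimination. For $a\in A\subseteq S_K$, let $t(a)$ be the least $k$ with $a\in S_k$. Then $|t^{-1}(k)|\le m_k$. If $b$ is a parent of $a$, then (3) gives $e_b\in U_{t(a)-1}$. Hence $b\in A$ and $t(b)<t(a)$. ∎

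We will work on lines parallel to the first coordinate axis. Restriction to such a line changes only the teacher's biases, and maps students to students with the same $\mathbf m$ and $D$. For $d=1$ and $q\in\mathbb Q^n$, equation (1) gives

$$
q\cdot\theta=s\Big(\gamma_0x+\sum_b\gamma_bh_b\Big)+\text{const},\qquad \gamma_0=\sum_aq_aw_a,\quad\gamma_b=\sum_{a:\,b\in\mathrm{pa}(a)}q_aW_{ab}. \tag{4}
$$

By A1, $\gamma_b\neq0$ exactly when $b$ is a parent of a neuron in $\operatorname{supp}q$. If $q\ne0$ and there is no such $b$, then $\gamma_0\ne0$ by A2.

**Sequences.** To handle unbounded weights we work with sequences of functions on $[0,1]$, indexed by a usually suppressed $\nu\in\mathbb N$. We fix a nonprincipal ultrafilter on $\mathbb N$ and take limits along it. Equalities and bounds are required to hold on a set in the ultrafilter. Every nonnegative scalar sequence then has a limit in $[0,\infty]$, which saves us from repeatedly extracting subsequences.

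"Bounded" refers to the supremum norm. We write $\mathcal N$ for the space of real sequences whose oscillation, $\sup-\inf$, is bounded.

**Lemma 4.2.** *There is a family of pairs $(\mathcal R,V)$, called stages, with the following properties. In each pair, $\mathcal R$ is an algebra of sequences of complex functions on $[0,1]$ that contains $x$ and all scalar sequences, and $V$ is a $\mathbb Q$-vector space of real sequences with $\mathcal N\subseteq V\subseteq\mathcal R+\mathcal N$.*

*(a) Some stage has $V=\mathcal N$.*

*(b) Any real $\varphi\in\mathcal R$ can be adjoined: there is a stage $(\mathcal R',V+\mathbb Q\varphi)$ with $\mathcal R\cup\{e^{\pm i\varphi}\}\subseteq\mathcal R'$.*

*(c) If $\varphi\in\mathcal R\setminus V$ is real, then $\int_0^1\rho\, u\,e^{i\varphi}\,dx\to0$ for every bounded $u\in\mathcal R$ and every fixed $\rho\in L^1[0,1]$.*

*(d) If $u\in\mathcal R$ has bounded $L^2(\rho)$ norm for some fixed probability density $\rho$, then $u$ is bounded.*

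The next lemma says that taking limits never creates an extra periodic neuron.

**Lemma 4.3.** *Let $d=1$ and let $f$ be analytic on $[0,1]$. Suppose that students in $\mathcal G_D(\mathbf m)$ converge to $f$, in the ordinary pointwise sense, on a set of positive measure. Then there are real analytic functions $\psi_{k,j}$, for $k\in[K]$ and $j\in[m_k]$, such that*

$$
\psi_{k,j}\in P_{k-1}\quad\text{and}\quad f\in P_K,\qquad\text{where }P_k=\mathbb C\big[x,\ e^{\pm i\psi_{k',j}}:k'\le k\big].
$$

These lemmas are proved in Appendices B and C. We also use Theorem 6.1, which depends only on Lemma 4.2 and (4).

**Proof of Theorem 3.1(ii).** First let $d=1$. Put

$$
\mathcal J_s(g)=\|f_s-g\|^2-\kappa\|g-f_s^{S^*}\|^2.
$$

Since $\kappa\le1/4$, we have

$$
\mathcal J_s(g)\ge\tfrac12\|f_s-g\|^2-\tfrac12\|c\|_1^2. \tag{5}
$$

If (2) fails, there are $s_\nu\to\infty$ and students $g_\nu$ with $\lim\mathcal J_s(g)<\Delta$. By (5), $\|g\|$ is bounded.

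Start from a stage $(\mathcal R_0,\mathcal N)$ and adjoin the student's phases layer by layer. Let $(\mathcal R_k,V_k)$ be the stage reached after layer $k$. The phases of layer $k$ lie in $\mathcal R_{k-1}$, so

$$
V_k\subseteq\mathcal R_{k-1}+\mathcal N,\qquad\dim V_k/V_{k-1}\le m_k.
$$

Also $g\in\mathcal R_K$, and $g$ is bounded by Lemma 4.2(d).

Set $U_k=\{q:q\cdot\theta\in V_k\}$. The quotient $U_k/U_{k-1}$ embeds in $V_k/V_{k-1}$. Theorem 6.1(a) gives $U_0=\{0\}$, and Theorem 6.1(c), applied to stage $k-1$, gives (3). By Lemma 4.1, the set $A=\{a:\theta_a\in V_K\}$ fits $\mathbf m$.

By Theorem 6.1(a,b), the function $f_s-f_s^A$ is asymptotically orthogonal to both $f_s^A$ and $g$, and its squared norm tends to $\Lambda(A)$. Therefore

$$
\|f_s-g\|^2=\Lambda(A)+\|g-f_s^A\|^2+o(1).
$$

Using $\|g-f_s^{S^*}\|^2\le2\|g-f_s^A\|^2+2\|f_s^A-f_s^{S^*}\|^2$, we obtain

$$
\lim\mathcal J_s(g)\ge\Lambda(A)-\kappa\sum_{a\in A\triangle S^*}c_a^2 .
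$$

If the sum vanishes, the right side is $\Delta$. Otherwise it is at least $\Delta+\eta-\kappa\|c\|_2^2\ge\Delta$. This contradiction proves (2) for $d=1$.

For general $d$, take any $s_\nu\to\infty$ and any students $g_\nu$, and condition on $(x_2,\dots,x_d)$. On almost every line the conditional distribution has a density. By the case $d=1$, the conditional value of $\mathcal J_{s_\nu}(g_\nu)$ has ordinary lower limit at least $\Delta$. Fatou's lemma, which applies by (5), gives (2).

Finally, Theorem 6.1(a) holds along every sequence $s_\nu\to\infty$, so its limits are ordinary limits. Dominated convergence then gives $\|f_s-f_s^{S^*}\|^2\to\Delta$. ∎

**Proof of Theorem 3.1(i).** If $\Delta=0$, then $f_s=f_s^{S^*}\in\mathcal F_1(\mathbf m)$.

Conversely, suppose that gated students converge to $f_s$ in $L^2(\mu)$. A subsequence converges $\mu$-almost everywhere. By Fubini's theorem it converges on a set of positive measure in some line parallel to the first axis. Restrict to this line and apply Lemma 4.3. Let $Z$ be the $\mathbb Q$-span of the $\theta_a$, the $\psi_{k,j}$ and the real constants.

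*Claim. If $\chi_1,\dots,\chi_N\in Z$ are distinct modulo constants, then $e^{i\chi_1},\dots,e^{i\chi_N}$ are linearly independent over $\mathbb C[x]$.*

We use the theorem of Ax (1971): if $v\ge1$ analytic germs $y_1,\dots,y_v$ in one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_v,e^{y_1},\dots,e^{y_v})$ has transcendence degree at least $v+1$ over $\mathbb C$.

Choose a basis $\xi_1,\dots,\xi_v$ of $Z$ modulo constants, scaled so that all the $\theta_a$, $\psi_{k,j}$ and $\chi_j$ have integer coordinates. The field $\mathbb C(x,e^{i\xi_1},\dots,e^{i\xi_v})$ contains every $\theta_a$ and $\psi_{k,j}$, and hence every $\xi_j$. By Ax's theorem, its $v+1$ generators are algebraically independent. Up to nonzero constants, the $e^{i\chi_j}$ are distinct Laurent monomials in the last $v$ generators. This proves the claim.

Next, the $\theta_a$ are $\mathbb Q$-linearly independent modulo constants. Suppose this holds for $\theta_1,\dots,\theta_{a-1}$. By the claim, $1,x,h_1,\dots,h_{a-1}$ are linearly independent. So (4) is nonconstant for every nonzero $q$ supported in $[a]$, which completes the induction.

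Let $V_k$ be the $\mathbb Q$-span of the real constants and the $\psi_{k',j}$ with $k'\le k$. Every element of $P_k$ is a $\mathbb C[x]$-linear combination of functions $e^{i\chi}$ with $\chi\in V_k$. Comparing coefficients of $e^{i\theta_b}$ gives, for any real numbers $\gamma_0,\dots,\gamma_n$,

$$
\gamma_0x+\sum_{a}\gamma_{a}h_{a}\in P_k,\quad\gamma_b\ne0\quad\Longrightarrow\quad\theta_b\in V_k. \tag{6}
$$

Set $U_k=\{q:q\cdot\theta\in V_k\}$. Then $U_0=\{0\}$ and $\dim U_k/U_{k-1}\le m_k$. Since $V_k\subseteq P_{k-1}$, (4) and (6) give (3). Hence $A=\{a:\theta_a\in V_K\}$ fits $\mathbf m$. Applying (6) to $f_s\in P_K$ shows that $A$ contains the support of $c$. Thus $\Delta=0$. ∎

## 5. Implications for the Compressibility of Networks

Suppose that every teacher neuron has a path to the output. Then $\Delta=0$ forces $\sum_km_k\ge n$. By Theorem 3.1(i), at any frequency, the teacher is not even a limit of networks with fewer periodic neurons.

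For fully connected teachers, $\Delta$ has a closed form. Let the hidden widths be $\mathbf n=(n_1,\dots,n_L)$, with output weights only on layer $L$. Put $k_0=0$, and let $k_l$ be the least $k\le K$ with

$$
m_{k_{l-1}+1}+\dots+m_k\ge n_l.
$$

Put $r=\sum_{k>k_{L-1}}m_k$, with $r=0$ if one of $k_1,\dots,k_{L-1}$ does not exist.

**Corollary 5.1.** *Under A1–A3, the optimal squared error tends to half the sum of the $(n_L-r)_+$ smallest squared output weights of layer $L$. When $K=L$, we have $r=m_L$ if $m_l\ge n_l$ for all $l<L$, and $r=0$ otherwise. The limit for $K=L$ is attained without skip connections.*

*Proof.* A fitting set that meets layer $L$ contains all earlier layers. It places every neuron of layer $l$ strictly before every neuron of layer $l+1$ that it contains. By induction, layer $l$ cannot be completed before student layer $k_l$. So at most $r$ neurons of layer $L$ are kept. Greedy placement keeps any chosen $\min(r,n_L)$ of them. When $K=L$, the result is either zero or the teacher with part of its last layer deleted. ∎

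**Corollary 5.2.** *The class $\mathcal F_1(\mathbf n)$ is contained in the $L^2(\mu)$-closure of $\mathcal F_1(\mathbf m)$ if and only if $\mathbf m$ can be cut into $L$ consecutive groups whose sums are at least $n_1,\dots,n_L$, respectively.*

*Proof.* If such groups exist, distribute layer $l$ over group $l$. Otherwise a fully connected Gaussian teacher almost surely has $\Delta>0$, and Theorem 3.1(i) applies. ∎

For sparse teachers, a similarly simple formula is unlikely.

**Corollary 5.3.** *Computing the limiting optimal error from the teacher's graph, $c$ and $\mathbf m$ is NP-hard, even for two hidden layers.*

*Proof.* Given a graph with $E$ edges, take a first-layer neuron with output weight $0$ for each vertex. For each edge, take a second-layer neuron with output weight $1$, whose parents are its endpoints. For $\mathbf m=(k,\binom k2)$, the number $E-2\Delta$ is the largest number of edges spanned by $k$ vertices. It determines whether the graph has a $k$-clique. ∎

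## 6. The Gram Matrix of the Features

Here $d=1$ and $s=s_\nu\to\infty$. The first part of the next theorem says that the Gram matrix of all the teacher's neurons tends to $\frac12I$. The other parts describe their correlations with an arbitrary stage.

**Theorem 6.1.** *Assume A1 and A2. The following hold for every $\rho\in L^1[0,1]$ and every stage $(\mathcal R,V)$.*

*(a) We have $\int\rho h_a\to0$ and $\int\rho h_ah_b\to\frac12\delta_{ab}\int\rho$. Moreover, $q\cdot\theta\notin\mathcal N$ for $q\ne0$.*

*(b) If $\theta_a\notin V$, then $\int\rho\,uh_a\to0$ for every bounded $u\in\mathcal R$.*

*(c) If $q\cdot\theta\in\mathcal R+\mathcal N$ and $a$ is a parent of a neuron in $\operatorname{supp}q$, then $\theta_a\in V$.*

*Proof.* (a) Suppose the assertions hold for neurons $1,\dots,a-1$. Then $1,x,h_1,\dots,h_{a-1}$ have a nonsingular limiting Gram matrix in $L^2[0,1]$. By (4), for nonzero $q$ supported in $[a]$, the oscillation of $q\cdot\theta$ is at least a positive multiple of $s$. So $q\cdot\theta\notin\mathcal N$.

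Adjoin $\theta_1,\dots,\theta_{a-1}$ to the stage of Lemma 4.2(a). The phases $\pm\theta_a$ and $\pm2\theta_a$ lie in the resulting algebra, and outside the resulting space. Apply Lemma 4.2(c) with $u=1$ and with $u=h_b$ for $b<a$. Since $h_a^2=\frac12+\frac12\cos2\theta_a$, this gives the required limits.

We prove (b) and (c) together by induction on $a$.

*Statement (b) for $a$ implies (c) for $a$.* Write $q\cdot\theta$ as an element of $\mathcal R$ plus an element of $\mathcal N$. Subtract a suitable scalar sequence from the first term and divide by $s$. By (4), we obtain a bounded $u\in\mathcal R$ with

$$
u=\gamma_0x+\sum_b\gamma_bh_b+o(1)
$$

uniformly. By (a), $\int uh_a\to\gamma_a/2\ne0$. So $\theta_a\in V$ by (b).

*Statement (c) for all indices below $a$ implies (b) for $a$.* Suppose $\theta_a\notin V$. Adjoin the phases of the ancestors of $a$ in increasing order. This gives a stage $(\mathcal R',V')$ with $\theta_a\in\mathcal R'$.

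If $\theta_a\in V'$, then $q\cdot\theta\in V\subseteq\mathcal R+\mathcal N$ for some $q$ with $q_a=1$. By (c), the phases of the parents of $a$ lie in $V$. Repeating with $q=e_b$ shows that the phases of all ancestors lie in $V$. Then $V'=V$, a contradiction. Hence $\theta_a\notin V'$, and Lemma 4.2(c) applies to $\pm\theta_a$. ∎

## 7. Examples

**One missing neuron.** Take a fully connected teacher with $\mathbf n=(256,256,256)$, and let $s\to\infty$. The best student of shape $(256,256,128)$ keeps the 128 output weights of largest magnitude. The best student of shape $(10^6,255,10^6)$ is no better than zero. A student of constant width 255 is no better than zero with four layers, and needs six to be exact.

**Genericity is needed.** Take three parentless neurons with output weights $1$, and $\mathbf m=(1,1)$, so that $\Delta=1/2$. If $\theta_3=\theta_1+\theta_2$, the addition formula puts $f_s$ in $\mathcal F_2(\mathbf m)$.

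**Gating can reduce a positive error.** Take the same architectures under A2. Let the first student phase be $\delta=\theta_1-\theta_2$. If $\cos\delta\ge-1/2$, let the second phase be $\theta_2$ and output $h_1+h_2$. Otherwise let it be $\theta_3$ and output $h_3$. This student lies in $\mathcal G_2(\mathbf m)$. The three teacher phases equidistribute jointly, so its squared error tends to

$$
\frac1{2\pi}\int_0^{2\pi}\min\{\tfrac12,\,1+\cos\delta\}\,d\delta<\frac12 .
$$

Thus part (ii) of Theorem 3.1 does not extend to gated students.

## 8. Related Work

The closest work on optimal students is Şimşek et al. (2023). For one hidden layer, orthonormal teacher weights, Gaussian inputs and the erf activation, they construct critical points that copy some neurons and average others. They find the best of these, and solve the one-neuron case. For linear networks the optimum is given by the Eckart–Young theorem. Theorem 3.1(ii) is a global optimality statement for nonlinear networks of every depth.

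Fefferman (1994) and Vlačić and Bölcskei (2021) prove identifiability for deep tanh networks. Such results concern exact equality. They do not yield a positive approximation error, because network classes are typically not closed (Petersen et al., 2021).

Depth separations exhibit particular functions that shallower networks cannot approximate efficiently (Eldan and Shamir, 2016; Telgarsky, 2016). Safran (2026) obtains exponential separations for ReLU networks at all adjacent depths. Those bounds are quantitative in the dimension or the depth. Ours hold for generic teachers and are exact in the width of each layer.

Yarotsky (2023) describes the limits of sine networks with one hidden layer, and treats two hidden layers when the second has a single neuron. Lemma 4.3 constrains such limits at all depths. His clustering of frequencies is a one-layer precursor of the blocks in Appendix A. Theorem 3.1(i) also implies the non-universality of fixed-size sine networks conjectured there.

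From Saratchandran et al. (2024) we take the model, but none of their estimates. The division argument in Lemma A.1 is that of Hironaka (1964) and Grauert (1972). Lemma A.2 uses Weyl's criterion and the classical method of nonstationary phase. Ordering phases by growth is familiar from equidistribution in Hardy fields (Boshernitzan, 1994).

## 9. Discussion and Conclusion

For generic cosine networks, compression reduces to deciding which neurons to keep and where to place them. This settles the lossless problem at every frequency and the lossy problem in the high-frequency limit.

The proof gives no rate of convergence in $s$, and no explicit lower bound on the error at a fixed $s$. The architectures are held fixed as $s$ grows. The lower bounds apply to students without skip connections, but in general the matching constructions use them. Effective bounds, the optimal error of narrow students without skip connections, and students containing tanh or Gaussian units remain open.

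## References

Ax, J. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.

Boshernitzan, M. Uniform distribution and Hardy fields. *Journal d'Analyse Mathématique* 62, 1994.

Dupont, E., Goliński, A., Alizadeh, M., Teh, Y. W., and Doucet, A. COIN: Compression with implicit neural representations. arXiv:2103.03123, 2021.

Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. *COLT*, 2016.

Fefferman, C. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 1994.

Grauert, H. Über die Deformation isolierter Singularitäten analytischer Mengen. *Inventiones Mathematicae* 15, 1972.

Hironaka, H. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics* 79, 1964.

Petersen, P., Raslan, M., and Voigtlaender, F. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics* 21, 2021.

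Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

Saratchandran, H., Chng, S.-F., and Lucey, S. Analyzing the neural tangent kernel of periodically activated coordinate networks. arXiv:2402.04783, 2024.

Şimşek, B., Bendjeddou, A., Gerstner, W., and Brea, J. Should under-parameterized student networks copy or average teacher weights? *NeurIPS*, 2023.

Sitzmann, V., Martel, J., Bergman, A., Lindell, D., and Wetzstein, G. Implicit neural representations with periodic activation functions. *NeurIPS*, 2020.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

Vlačić, V. and Bölcskei, H. Affine symmetries and neural network identifiability. *Advances in Mathematics* 376, 2021.

Yarotsky, D. Structure of universal formulas. *NeurIPS*, 2023.

## A. Preliminary Lemmas

We keep the conventions on sequences from Section 4. Let $X_r=[0,1]\times(\mathbb R/2\pi\mathbb Z)^r$, with coordinates $(x,z)$ and the uniform probability measure.

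A sequence $F$ of complex functions on $X_r$ is *regular* if

$$
F_\nu=\sum_{\alpha\in\mathbb N^p}F^{[\alpha]}t_\nu^\alpha,\qquad t_\nu\to0\text{ in }\mathbb R^p,
$$

where the fixed *coefficients* $F^{[\alpha]}$ are holomorphic on a connected complex neighbourhood $\Omega$ of $X_r$, and $\sum_\alpha\varepsilon^{|\alpha|}\sup_\Omega|F^{[\alpha]}|<\infty$ for some $\varepsilon>0$. Equivalently, $F_\nu=F(t_\nu,\cdot)$ for a function holomorphic near $\{0\}\times X_r$. Such a sequence converges uniformly, with all derivatives, to the analytic function $F_\infty=F^{[0]}$.

A bounded scalar sequence is regular: use the real and imaginary parts of its difference from its limit as parameters. By concatenating parameters, regular sequences form an algebra. This algebra is closed under conjugation, exponentiation, differentiation and averaging over angles.

A sequence is *tame* if it is an arbitrary scalar sequence times a regular one. Tame sequences also form an algebra, since in a sum we can factor out the larger scalar. The next lemma controls cancellation in this algebra.

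**Lemma A.1.** *A nonzero tame sequence can be written as $\lambda G$, where $\lambda$ is a positive scalar sequence, $G$ is regular and $G_\infty\ne0$. The coefficients of $G$ can be taken to be finite linear combinations of the original coefficients. In particular, a bounded tame sequence is regular, with coefficients of this kind.*

*Proof.* It suffices to treat a nonzero regular sequence $F$. Let $I$ be the ideal of convergent power series in $t$ generated by the series $F(\cdot,y)$, $y\in\Omega$.

Order exponents by degree and then lexicographically. Let $E$ be the set of least exponents of nonzero members of $I$. By Dickson's lemma, $E=\bigcup_{j=1}^N(\alpha_j+\mathbb N^p)$ for finitely many $\alpha_j\in E$. Choose $a_j=t^{\alpha_j}-b_j\in I$ such that all exponents of $b_j$ come after $\alpha_j$.

Perturb the degree slightly in the lexicographic direction. This gives a linear form $\mathrm{wt}$ with positive coefficients, and $\delta>0$, such that $\mathrm{wt}(\alpha)\ge\mathrm{wt}(\alpha_j)+\delta$ for every exponent $\alpha$ of $b_j$. For series with scalar or function coefficients, put

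$$
|H|_\varepsilon=\sum_\alpha\varepsilon^{\mathrm{wt}(\alpha)}\sup_\Omega|H^{[\alpha]}|.
$$

For small $\varepsilon$ we have $|F|_\varepsilon<\infty$ and $|b_j|_\varepsilon\le\frac12\varepsilon^{\mathrm{wt}(\alpha_j)}$.

Assign each $\alpha\in E$ to the first $j$ with $\alpha\in\alpha_j+\mathbb N^p$. This defines linear maps $Q_j$ with

$$
H=\sum_{j=1}^N t^{\alpha_j}Q_jH+Q_0H,
$$

where $Q_0H$ has no exponent in $E$. The operator $TH=\sum_{j\ge1}b_jQ_jH$ has norm at most $1/2$. Taking $H=\sum_{k\ge0}T^kF$, we get

$$
F=H-TH=\sum_{j=1}^Na_jQ_jH+Q_0H .
$$

For each $y\in\Omega$, the series $(Q_0H)(\cdot,y)$ lies in $I$ and has no exponent in $E$. Hence $Q_0H=0$. Since $T$ raises weights by at least $\delta$, each coefficient of $Q_jH$ is a finite linear combination of coefficients of $F$.

Put $\lambda_\nu=\max_j|a_j(t_\nu)|$, which is positive because $F_\nu\ne0$. Then

$$
G_\nu=\frac{F_\nu}{\lambda_\nu}=\sum_{j}\frac{a_j(t_\nu)}{\lambda_\nu}\,(Q_jH)(t_\nu,\cdot)
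$$

is regular, with coefficients of the stated kind. Since $a_j\in I$, there are a finite set $Y\subset\Omega$ and a constant $C$ with $\lambda_\nu\le C\max_{y\in Y}|F(t_\nu,y)|$. So $G_\infty$ is nonzero at a point of $\Omega$. By the identity theorem, it is not identically zero on $X_r$. ∎

Write $B\ll B'$ when $B/B'\to0$. A *tower* is a list $\omega=(\omega_1,\dots,\omega_r)$ of sequences of smooth real functions on $[0,1]$, divided into blocks $1,\dots,J$, together with scalar sequences

$$
1=B_0\ll B_1\ll\dots\ll B_J,
$$

called speeds. We require the following for each block $\ell$.

- **T1.** For $j$ in block $\ell$, we have $\omega_j(x)=\Theta_j(x,\omega(x))$ and $\omega_j'(x)=B_\ell\,v_j(x,\omega(x))$. Here $\Theta_j$ is tame, $v_j$ is regular, and both are real and depend only on $x$ and the angles in blocks before $\ell$.
- **T2.** The limits $v_{j,\infty}$, for $j$ in block $\ell$, are linearly independent over $\mathbb Q$.

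The empty list is a tower. If $\omega$ is a tower, so is $\omega/M$ for every positive integer $M$.

**Lemma A.2.** *For a tower $\omega$, a continuous function $\Phi$ on $X_r$ and $\rho\in L^1[0,1]$,*

$$
\int_0^1\rho(x)\Phi(x,\omega(x))\,dx\to\int_{X_r}\rho(x)\Phi(x,z).
$$

*Proof.* We use induction on $J$, the case $J=0$ being trivial. By density and the induction hypothesis, it suffices to show $\int\rho\,e^{ik\cdot\omega}\to0$ when $\rho\in C^1$ and $k\in\mathbb Z^r$ is nonzero on block $J$.

We have $(k\cdot\omega)'=B_Ju(x,\omega)$, where $u$ is real, regular and independent of block $J$. Its limit is the sum of $k_jv_{j,\infty}$ over block $J$, which is nonzero by T2. The derivative of $u(x,\omega(x))$ is $O(B_{J-1})$. For fixed $\delta>0$, integration by parts therefore gives

$$
\int\rho\,\frac{u^2}{u^2+\delta}\,e^{ik\cdot\omega}=\frac1{iB_J}\int\frac{\rho\,u}{u^2+\delta}\,\big(e^{ik\cdot\omega}\big)'=O(B_{J-1}/B_J)\to0 .
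$$

The rest of the integral is at most $\int|\rho|\,\delta/(u^2+\delta)$ in absolute value. By the induction hypothesis, this tends to $\int_{X_r}|\rho|\,\delta/(u_\infty^2+\delta)$. The zero set of the nonzero analytic function $u_\infty$ has measure zero. Letting $\delta\to0$ finishes the proof. ∎

**Lemma A.3.** *If $\omega$ is a tower and $G$ is regular with $G_\infty\ne0$, then*

$$
\lim_{\delta\to0}\ \lim_\nu\ \big|\{x:|G(x,\omega(x))|\le\delta\}\big|=0 .
$$

*Consequently, a tame $F$ is determined by $F(x,\omega(x))$. It is real if this restriction is real, and regular if this restriction is bounded.*

*Proof.* Bound the indicator by $2\delta^2/(|G|^2+\delta^2)$, apply Lemma A.2, and let $\delta\to0$. If $F=\lambda G$ as in Lemma A.1, it follows that $\sup_x|F(x,\omega(x))|$ has the same order as $\lambda$. This proves uniqueness and the claim about boundedness. For reality, apply uniqueness to $F-\overline F$. ∎

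## B. Proof of Lemma 4.2

For a tower $\omega$, define

$$
\mathcal R(\omega)=\{F(x,\omega(x)/M):F\text{ tame},\ M\ge1\text{ an integer}\},\qquad V(\omega)=\operatorname{span}_{\mathbb Q}\omega+\mathcal N .
$$

These pairs are the stages. They are unchanged when $\omega$ is replaced by $\omega/M$, and T1 gives $V(\omega)\subseteq\mathcal R(\omega)+\mathcal N$. The main step is to extend a tower by one phase.

**Lemma B.1.** *Let $\varphi\in\mathcal R(\omega)$ be real. After replacing $\omega$ by some $\omega/M$, there are $q\in\mathbb Q^r$ and $\beta\in\mathcal R(\omega)\cap\mathcal N$ for which one of the following holds.*

- *(Old phase.) $\varphi=q\cdot\omega+\beta$.*
- *(New phase.) $\varphi=\omega_*+q\cdot\omega+\beta$, where $\beta$ is bounded and $\omega$ together with $\omega_*$ forms a tower.*

*Proof.* We may assume $\varphi=F(x,\omega)$ with $F$ real and tame. Let $\mathcal A_\ell$ be the algebra of tame sequences that depend only on $x$ and blocks $1,\dots,\ell$. Write $\ell(j)$ for the block of $j$, and put

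$$
\mathcal D=\partial_x+\sum_jB_{\ell(j)}v_j\,\partial_{z_j}.
$$

This operator preserves each $\mathcal A_\ell$ and represents differentiation along the curve $(x,\omega(x))$. By Lemma A.3, $\mathcal D\Theta_j=B_{\ell(j)}v_j$. Norms in this proof are supremum norms on $X_r$.

*Step 1. Every real $F\in\mathcal A_\ell$ differs by a sequence of bounded oscillation from a real tame $F^*$ such that either $F^*=0$ or, for some $\ell'\le\ell$,*

$$
F^*\in\mathcal A_{\ell'},\qquad B_{\ell'}\ll\|\mathcal DF^*\|\le\|\mathcal DF\|. \tag{7}
$$

We use induction on $\ell$. For $\ell=0$, take $F^*=0$ if $F$ has bounded oscillation. Otherwise $\|\partial_xF\|\to\infty$, and we take $F^*=F$.

For $\ell\ge1$, write $F=F^0+F^1$, where $F^0$ is the average of $F$ over the angles of block $\ell$. By T1, this averaging commutes with $\mathcal D$ on $\mathcal A_\ell$. Hence

$$
\|\mathcal DF^0\|\le\|\mathcal DF\|,\qquad\|\mathcal DF^1\|\le2\|\mathcal DF\|.
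$$

If $F^1$ is bounded, apply the induction hypothesis to $F^0$.

Otherwise Lemma A.1 gives $F^1=\lambda G$ with $\lambda\to\infty$, where $G_\infty$ is nonzero and has mean zero over block $\ell$. Then

$$
\frac{\mathcal DF^1}{\lambda B_\ell}\to\sum_{j\text{ in block }\ell}v_{j,\infty}\,\partial_{z_j}G_\infty .
$$

Choose $k\ne0$ for which the Fourier coefficient $\widehat G_\infty(k)$ in the angles of block $\ell$ is a nonzero function of the remaining variables. The corresponding coefficient of the limit is $i(k\cdot v_\infty)\widehat G_\infty(k)$. By T2, this is a product of two nonzero analytic functions on a connected domain, so it is nonzero. Thus $\|\mathcal DF\|\gg B_\ell$, and we take $F^*=F$.

*Step 2. For $1\le\ell\le J+1$, the lemma holds whenever $F\in\mathcal A_{\ell-1}$ and $\|\mathcal DF\|\ll B_\ell$.* For $\ell=J+1$ we impose no condition on $\mathcal DF$, so that case is the lemma itself.

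We use strong induction on $\ell$. Apply Step 1. If $F^*=0$, the phase is old. Otherwise put $B=\|\mathcal DF^*\|$ and take $\ell'$ from (7). There are three cases.

1. *No speed of the tower has the same order as $B$.* The sequence $\mathcal DF^*/B$ is regular with nonzero limit, by Lemma A.1. Insert $\omega_*=F^*(x,\omega)$ as a new block of speed $B$. By (7) this block comes after block $\ell'$, so T1 and T2 hold.

2. *$B$ has the same order as $B_e$, and the limit of the regular sequence $v=\mathcal DF^*/B_e$ is outside the $\mathbb Q$-span of the $v_{j,\infty}$ in block $e$.* By (7), $\ell'<e<\ell$. Add $\omega_*=F^*(x,\omega)$ to block $e$. Again T1 and T2 hold.

3. *$B$ has the same order as $B_e$, and $v_\infty=\sum_jq_jv_{j,\infty}$ with rational $q_j$ and $j$ in block $e$.* Again $\ell'<e<\ell$. The sequence $\widetilde F=F^*-\sum_jq_j\Theta_j$ lies in $\mathcal A_{e-1}$, and
$$
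\|\mathcal D\widetilde F\|=B_e\Big\|v-\sum_jq_jv_j\Big\|\ll B_e.
$$
Apply the induction hypothesis to $\widetilde F$, and add back $\sum_jq_j\omega_j$.

Finally, adding a scalar sequence to $\omega_*$ preserves T1 and T2, because no other phase depends on its angle. So for a new phase we may take $\beta$ bounded. ∎

**Proof of Lemma 4.2.** The empty tower gives (a).

For (b), take the tower supplied by Lemma B.1. Its space is $V+\mathbb Q\varphi$. By Lemma A.3, $\beta$ is a real scalar sequence plus the restriction of a regular one. So $e^{\pm i\beta}$ lies in the algebra, and therefore so does $e^{\pm i\varphi}$.

In (c) the phase must be new. For a suitable $M$ we can then write

$$
ue^{i\varphi}=G(x,\omega/M)\,e^{i\omega_*}
$$

with $G$ regular. Apply Lemma A.2 to the tower $(\omega,\omega_*)/M$. The integral over the new angle vanishes.

For (d), write a nonzero $u$ as $\lambda G(x,\omega/M)$ using Lemma A.1. By Lemma A.3 and absolute continuity, there is $\delta>0$ such that $|u|>\lambda\delta$ on a set of $\rho$-measure at least $1/2$. Hence $\lambda$ is bounded, and so is $u$. ∎

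## C. Proof of Lemma 4.3

**Step 1: removing the gates.** At each point, a gated student agrees with one of at most $D^{1+\sum_km_k}$ students in $\mathcal F_D(\mathbf m)$, obtained by fixing all its choices of polynomial. By Egorov's theorem and the pigeonhole principle, there are therefore $g_\nu\in\mathcal F_D(\mathbf m)$ and $\varepsilon_\nu\to0$ such that $|g_\nu-f|\le\varepsilon_\nu$ on sets whose measures are bounded away from zero.

Starting from the empty tower, adjoin the phases of $g$ layer by layer using Lemma B.1. Let $\omega$ be the final tower. Since $f$ is analytic, $g-f\in\mathcal R(\omega)$. By Lemmas A.1 and A.3,

$$
g-f=\lambda\,G(x,\omega/M),\qquad G\text{ regular},\quad\lambda\to0, \tag{8}
$$

where we allow $\lambda=0$.

**Step 2: freezing the fast phases.** To each tower phase $\omega_j$ we will assign a real regular sequence $\zeta_j$ on $[0,1]$, rescaled whenever $\omega_j$ is. Such an assignment defines

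$$
\Pi\big(F(x,\omega/M)\big)=F(x,\zeta/M).
$$

By Lemma A.3, $\Pi$ is a well-defined algebra homomorphism from $\mathcal R(\omega)$ to the tame sequences on $[0,1]$. It fixes tame sequences of $x$ alone and preserves reality. If $\beta\in\mathcal R(\omega)$ is bounded, then $\Pi\beta$ is regular and $\Pi e^{i\beta}=e^{i\Pi\beta}$.

We choose the $\zeta_j$ in the order in which the phases were adjoined. For a new phase $\varphi=\omega_*+q\cdot\omega+\beta$, set

$$
\zeta_*=-q\cdot\zeta-\Pi\beta.
$$

The right side uses only earlier choices. With this choice, $\Pi e^{iy\varphi}=1$ for every rational $y$.

Now let $\varphi_{k,j}$ be any student phase. By Lemma B.1, it is congruent modulo $\mathcal N$ to a rational combination of the new student phases adjoined up to and including it. Subtract this combination and a suitable sequence of integer multiples of $2\pi$. We obtain a bounded real sequence $\beta_{k,j}$. It is a polynomial of degree at most $D$ in $x$ and the outputs of layers before $k$, because every phase in the combination is.

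Put $\Psi_{k,j}=\Pi\beta_{k,j}$. This sequence is real and regular, and

$$
\Pi e^{\pm i\varphi_{k,j}}=e^{\pm i\Psi_{k,j}}.
$$

Consequently, $\Psi_{k,j}$ is a polynomial of degree at most $D$ in $x$ and the $e^{\pm i\Psi_{k',j'}}$ with $k'<k$. Likewise, $\Pi g$ is such a polynomial with $k'\le K$. The coefficients of these polynomials are scalar sequences and may be unbounded. By (8), $\Pi g\to f$ uniformly.

**Step 3: passing to the limit.** Let $\psi_{k,j}$ be the limit of $\Psi_{k,j}$, and define $P_k$ as in the lemma. Call a sequence *regular over $P_k$* if it has a regular representation with all coefficients $F^{[\alpha]}$ in $P_k$.

A polynomial of fixed degree in such sequences, with scalar sequences as coefficients, is a scalar sequence times a sequence regular over $P_k$. If it is bounded, Lemma A.1 shows that it is itself regular over $P_k$.

Suppose inductively that the $e^{\pm i\Psi_{k',j'}}$ with $k'<k$ are regular over $P_{k-1}$. By the preceding observation, so is $\Psi_{k,j}$. In particular, $\psi_{k,j}\in P_{k-1}$. Moreover,

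$$
e^{\pm i\Psi_{k,j}}=e^{\pm i\psi_{k,j}}\exp\big(\pm i(\Psi_{k,j}-\psi_{k,j})\big).
$$

The series inside the last exponential has zero constant term. Each coefficient of that exponential is therefore a polynomial in finitely many elements of $P_{k-1}$. Hence $e^{\pm i\Psi_{k,j}}$ is regular over $P_k$, which completes the induction.

Finally, $\Pi g$ is bounded, so it is regular over $P_K$. Its limit $f$ lies in $P_K$. ∎
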